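\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{reptheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof That Sparse Autoencoders Are Near-Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse autoencoders (SAEs) are used to interpret neural networks, so it matters whether two training runs learn the same thing. Nelson, Karaletsos and Locatello proved that, under an approximate restricted isometry property and conditions on the codes, two accurate SAEs have nearly the same dictionary and codes up to a signed permutation. We give a short, self-contained proof of their theorem. A union bound over slabs matches the supports of the two models, and averaging two coefficient vectors matches their atoms. The argument needs no well-conditioned batch of samples, no determinants and no angles between subspaces. It gives the theorem with its original constants, and in fact with smaller ones: for $K$ atoms and sparsity $k$, the factor $\binom{K}{k}^{k}$ in the dictionary bound becomes $\binom{K}{k}$.
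\end{abstract}

\section{Introduction}

A sparse autoencoder (SAE) writes each activation vector of a network as a combination of a few atoms from a learned dictionary. The atoms are then read as concepts. This reading is hard to defend if the atoms change with the random seed, and in practice they often do \citep{paulo,song}.

\citet[Theorem 3.6]{nelson} give conditions that rule this out. Suppose that two SAEs reconstruct the same data to within $\epsilon$, and that each dictionary is nearly isometric on the union of any two supports that it uses. If the supports are rich and the codes are diverse, then the two dictionaries and the two codes agree to within $\mathcal{O}(\epsilon)$, after reordering the atoms and changing their signs.

Their proof passes through three lemmas and fifteen claims. Most of it serves two constructions. One extracts from the data a well-conditioned batch of $k$ samples that share a support in both models. The other controls the principal angles between the spans of supports. We show that the theorem needs neither.
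\begin{itemize}
    \item We match supports by a \textbf{union bound over slabs} (Lemma \ref{lemma:supports}). A badly aligned support of the second model can reconstruct only a thin slab of the first model's codes, and there are too few such slabs to cover the codes.
    \item We match atoms by \textbf{averaging two coefficient vectors} (Lemma \ref{lemma:atoms}). After a dimension count, this one step finds the partner of an atom, bounds its error, and places it in every matched support.
    \item We obtain the \textbf{full theorem} with smaller error terms and a larger range of $\epsilon$ (Theorem \ref{thm:main} and Corollary \ref{cor:nelson}). The same argument proves the variant that \citet{nelson} checked in Lean (Appendix \ref{app:lean}).
\end{itemize}

\section{Related Work}

Uniqueness theorems for noiseless dictionary learning go back at least to \citet{aharon}, and were strengthened by \citet{hillar}. The plan of first matching the spans of supports and then intersecting them to isolate atoms comes from this literature. Both \citet{nelson} and we follow it. \citet{garfinkle} prove stability under noise for finite samples, with no conditioning assumption on the second dictionary. They match spans by a pigeonhole argument on samples in general position, and control intersections through angles between subspaces. Their theorem requires a regular hypergraph of supports, and its code bound requires injectivity on all $k$-sparse vectors, so it does not contain the result considered here.

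More recently, \citet{peng} prove that SAEs recover the prevalent atoms of a generating dictionary. They also match spans and intersect them. They find a matching span by iteratively locating a ball on which a single learned support is used, which makes their constants independent of the dictionary size. They assume a lower restricted isometry bound on all $2k$-sparse vectors, and code densities bounded above and below on a cube. Neither is available in the setting of \citet{nelson}.

Our ingredients have precedents. The slab argument is a quantitative form of the fact that finitely many proper subspaces cannot cover a set of positive volume. \citet{peng} take such a non-covering property as the hypothesis of their noiseless uniqueness theorem, whose proof also expands the atoms of one dictionary in the other. Anti-concentration is likewise used to identify a subspace in list-decodable subspace recovery \citep{bakshi}. The fact behind our dimension count is standard, and is also used by \citet{garfinkle}. Our last two steps, injectivity of the matching and the passage from atoms to codes, are those of \citet{nelson}. Our contribution is the short route that leads to these two steps.

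\section{Matching Two Sparse Autoencoders}

This section states the result and explains the two ideas. Precise assumptions and complete proofs are in Appendix \ref{app:proofs}.

\textbf{Two models.} We work in the setting of the formal theorem of \citet[Appendix B.2]{nelson}. A random observation $\mathbf{X} \in \R^N$ has norm at most $B$. Two SAEs have dictionaries $D, D' \in \R^{N \times K}$ with unit columns, and produce codes $\mathbf{Z}, \mathbf{Z}' \in \R^K$ with $k$ nonzero entries. Both $D\mathbf{Z}$ and $D'\mathbf{Z}'$ lie within $\epsilon$ of $\mathbf{X}$. A support is \emph{observed} if it occurs with positive probability.

\textbf{Three conditions.} The \emph{approximate restricted isometry property} (aRIP) at level $\delta < 1$ imposes the inequalities of \citet{candes} only on unions of two observed supports. \emph{Richness} asks that every atom be the only common element of some two observed supports. \emph{Diversity} asks that, given an observed support $S$, the law of the code dominate a positive multiple of Lebesgue measure on a set $G_S \subseteq \R^k$ of positive volume.

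\subsection{Slabs match supports}

If $\epsilon \leq B$, all codes lie in the ball of radius $R = 2B/\sqrt{1-\delta}$. We measure diversity by comparing $G_S$ with slabs of this ball.

\begin{definition}[Admissible Width]
\label{defn:width}
A \textbf{$\tau$-slab} is a set $\{\mathbf{z} \in \R^k : \norm{\mathbf{z}} \leq R,\ |\langle \mathbf{v}, \mathbf{z}\rangle| \leq \tau\}$, where $\mathbf{v}$ is a unit vector. A number $\tau > 0$ is \textbf{admissible} if a $\tau$-slab has volume less than $\vol(G_S)/\binom{K}{k}$ for every observed support $S$ of the first model.
\end{definition}

A $\tau$-slab has volume at most $2\tau(2R)^{k-1}$, so every positive $\tau < \min_S \vol(G_S)\big/\big(2(2R)^{k-1}\binom{K}{k}\big)$ is admissible.

To see why slabs arise, take a support $S$ of the first model and a support $T$ of the second. Suppose that $D\mathbf{v}$ is far from the span of the atoms in $T$, where $\mathbf{v}$ is the worst unit vector supported on $S$. Then $T$ can reconstruct only those observations whose codes are nearly orthogonal to $\mathbf{v}$. One slab for each $T$ is not enough to cover $G_S$, so some $T$ has no such direction. We call this support $\Phi(S)$.

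\subsection{Averaging matches atoms}

Fix an atom $\mathbf{d}_i$ of the first model. Each observed support $S \ni i$ gives an approximate expansion of $\mathbf{d}_i$ in the second dictionary, with coefficients on $\Phi(S)$. By aRIP, all of these coefficient vectors are nearly equal. By richness and a dimension count, two of them have at most one nonzero coordinate in common. Two nearly equal vectors are both small wherever either one vanishes. All the expansions therefore concentrate on a single coordinate, which is the partner of $i$. This leads to the following theorem.

\begin{theorem}[Near-Identifiability]
\label{thm:main}
Suppose that both models satisfy aRIP at level $\delta$, and that the first satisfies richness and diversity. Let $\tau$ be admissible and let $\epsilon \leq \min\{B, (1-\delta)\tau/12\}$. Then there is a signed permutation matrix $\Pi$ such that every column of $D - D'\Pi^\intercal$ has norm at most $\beta = 8\epsilon/(\tau\sqrt{1-\delta})$, and almost surely
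\[
\norm{\mathbf{Z} - \Pi\mathbf{Z}'} \leq \frac{2\epsilon}{\sqrt{1-\delta}} + \frac{\sqrt{k}\,\beta\,(B+\epsilon)}{1-\delta}.
\]
\end{theorem}

In particular $\norm{D - D'\Pi^\intercal} \leq \sqrt{K}\beta$, and both errors tend to zero with $\epsilon$ when the other parameters are fixed. \citet{nelson} state their bounds in terms of $\zeta = \tau^k/\big(2(\sqrt{k}R)^{k-1}\big)$. Since $\zeta \leq \tau$, their theorem follows from ours (Corollary \ref{cor:nelson}).

\section{Discussion}

Table \ref{tab:comparison} compares the two proofs. The savings have two sources. First, matching a support only requires a bound on the norm of one linear map. That norm is attained in a single direction, so there is no need to find $k$ samples that probe all directions. This also removes the $k$th power in $\zeta$, which comes from bounding a least singular value by a determinant. Second, aRIP is a statement about coefficient vectors, and for those, intersecting two supports just means discarding coordinates. Staying with coefficients avoids the translation into angles and back.

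\begin{table}[ht]
\centering
\caption{The steps of the two proofs. Here $S_1 \cap S_2 = \{i\}$, $T_\ell = \Phi(S_\ell)$, and $\pi$ is the matching of atoms.}
\label{tab:comparison}
\small
\begin{tabular}{p{0.30\linewidth}p{0.41\linewidth}p{0.19\linewidth}}
\toprule
Step & \citet{nelson} & This paper \\
\midrule
Find a well-conditioned batch & Lebesgue density points, pigeonhole, greedy selection, determinant bound, perturbation (Lemma B.3) & Not needed \\ \addlinespace
Match supports & QR factorization of the batch (Lemma B.2) & Union bound \\ \addlinespace
Separate the spans & Principal angles and projected dictionaries (Lemma B.1 and one further claim) & Not needed \\ \addlinespace
$|T_1 \cap T_2| \leq 1$ & Angle estimates & Dimension count \\ \addlinespace
$T_1 \cap T_2 \neq \emptyset$, $\pi$ well defined, atom bound, $\pi(S) \subseteq \Phi(S)$ & Four claims & One average \\ \addlinespace
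Injectivity and code bound & Direct use of aRIP & The same \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations}
Like the original formal statement, ours assumes bounded data, a uniform bound on the reconstruction error, and decoders without a bias. The width $\tau$ still carries a factor $1/\binom{K}{k}$, so the permitted $\epsilon$ is far below the error of SAEs used in practice. Our proof has not been checked by machine.

\section*{Impact Statement}

This work is theoretical. Agreement between two training runs does not show that the learned atoms are meaningful, and the theorem should not be read as a guarantee of interpretability.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Notation}
The unit columns of $D$ and $D'$ are $\mathbf{d}_i$ and $\mathbf{d}'_j$, and $\mathbf{e}_j$ is a standard basis vector. The families $\cS$ and $\cT$ consist of the observed supports of $\mathbf{Z}$ and $\mathbf{Z}'$. As in \citet{nelson}, each support has $k$ elements. We write $\R^S$ for the vectors in $\R^K$ that vanish outside $S$, and identify it with $\R^{|S|}$. We set $\cV_T = D'\R^T$ and let $P_T$ be the orthogonal projector onto $\cV_T$. Norms are Euclidean for vectors and operator norms for linear maps. Finally, $a = \sqrt{1-\delta}$ and $R = 2B/a$.

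\subsection{Identifiability}

\paragraph{Assumptions}
The numbering follows \citet{nelson}, except that the smallness condition on $\epsilon$ appears in the theorem instead of in (A3).
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
    \item \textbf{aRIP.} We have $0 \leq \delta < 1$, and $a\norm{\mathbf{u}} \leq \norm{D\mathbf{u}} \leq \sqrt{1+\delta}\,\norm{\mathbf{u}}$ whenever $\mathbf{u} \in \R^{S \cup S'}$ with $S, S' \in \cS$. The same holds for $D'$ and $\cT$.
    \item \textbf{Richness.} Each $i \in [K]$ satisfies $\{i\} = S_1 \cap S_2$ for some $S_1, S_2 \in \cS$.
    \item \textbf{Reconstruction.} Almost surely $\norm{\mathbf{X} - D\mathbf{Z}} \leq \epsilon$ and $\norm{\mathbf{X} - D'\mathbf{Z}'} \leq \epsilon$, where $\epsilon \leq B$.
    \item \textbf{Diversity.} Each $S \in \cS$ has a constant $c_S > 0$ and a measurable set $G_S \subseteq \R^S$ of positive volume with $P(\mathbf{Z} \in A \mid S) \geq c_S \vol(A)$ for all measurable $A \subseteq G_S$.
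    \item \textbf{Bounded data.} Almost surely $\norm{\mathbf{X}} \leq B$.
\end{enumerate}
\citet{nelson} also assume a disjoint-support clause in (A2), least-squares optimality (A6), a covariance condition in (A4), and richness and diversity for the second model. We use none of these. They note themselves that the first two can be dropped.

By (A1), (A3) and (A5), almost surely
\begin{equation}
\label{eqn:basic}
\norm{D\mathbf{Z} - D'\mathbf{Z}'} \leq 2\epsilon
\qquad\text{and}\qquad
\norm{\mathbf{Z}} \leq (B+\epsilon)/a \leq R.
\end{equation}
For measurable $W \subseteq \R^S$, taking $A = G_S \setminus W$ in (A4) shows that
\begin{equation}
\label{eqn:volume}
P(\mathbf{Z} \in W \mid S) = 1 \quad\Longrightarrow\quad \vol(W) \geq \vol(G_S).
\end{equation}

The first lemma matches supports.

\begin{lemma}
\label{lemma:supports}
Assume (A1) and (A3)--(A5). Let $\tau$ be admissible (Definition \ref{defn:width}) and put $\gamma = 2\epsilon/\tau$. Then there is a map $\Phi : \cS \to \cT$ such that
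\begin{equation}
\label{eqn:match}
\dist(D\mathbf{u}, \cV_{\Phi(S)}) \leq \gamma\norm{\mathbf{u}}
\qquad\text{for all } S \in \cS \text{ and } \mathbf{u} \in \R^S.
\end{equation}
\end{lemma}

\begin{proof}
Fix $S$. For $T \in \cT$, let $L_T$ be the restriction of $(I - P_T)D$ to $\R^S$, and let $\mathbf{v}_T$ be a unit right singular vector for its largest singular value. Then
\begin{equation}
\label{eqn:slab}
\norm{L_T}\,|\langle \mathbf{v}_T, \mathbf{z}\rangle| \leq \norm{L_T\mathbf{z}} = \dist(D\mathbf{z}, \cV_T)
\qquad\text{for all } \mathbf{z} \in \R^S.
\end{equation}
We need a $T$ with $\norm{L_T} \leq \gamma$. Suppose there is none. When $\mathbf{Z}$ has support $S$ and $\mathbf{Z}'$ has support $T$, \eqref{eqn:basic} and \eqref{eqn:slab} give $\norm{\mathbf{Z}} \leq R$ and $|\langle \mathbf{v}_T, \mathbf{Z}\rangle| \leq 2\epsilon/\norm{L_T} \leq \tau$ almost surely. Given $S$, the code $\mathbf{Z}$ therefore lies almost surely in a union of $|\cT| \leq \binom{K}{k}$ $\tau$-slabs. This union has volume less than $\vol(G_S)$, contradicting \eqref{eqn:volume}.
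\end{proof}

The second lemma matches atoms. It involves no probability.

\begin{lemma}
\label{lemma:atoms}
Assume (A1) and (A2), and let $\Phi : \cS \to \cT$ satisfy \eqref{eqn:match} with $0 \leq \gamma \leq a^2/6$. Then there are a permutation $\pi$ of $[K]$ and signs $s_i$ such that $\norm{\mathbf{d}_i - s_i\mathbf{d}'_{\pi(i)}} \leq 4\gamma/a$ for all $i$, and $\pi(S) \subseteq \Phi(S)$ for all $S \in \cS$.
\end{lemma}

\begin{proof}
Put $r = \gamma/a \leq a/6$. Fix $i$, choose $S_1, S_2 \in \cS$ with $S_1 \cap S_2 = \{i\}$, and let $T_\ell = \Phi(S_\ell)$.

\textbf{Claim.} $|T_1 \cap T_2| \leq 1$.

\textbf{Proof of claim.} Otherwise $|T_1 \cup T_2| < 2k - 1 = |S_1 \cup S_2|$, so by counting linear equations some unit vector $\mathbf{u} \in \R^{S_1 \cup S_2}$ has $D\mathbf{u} \perp \cV_{T_1 \cup T_2}$. Applying \eqref{eqn:match} to the parts of $\mathbf{u}$ on $S_1$ and on $S_2 \setminus S_1$ gives the contradiction
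\[
a \leq \norm{D\mathbf{u}} = \dist(D\mathbf{u}, \cV_{T_1 \cup T_2}) \leq 2\gamma \leq a/3 .
\]

We may thus pick $j \in T_1$ with $T_1 \cap T_2 \subseteq \{j\}$.

\textbf{Claim.} $\norm{\mathbf{d}_i - s_i\mathbf{d}'_j} \leq 4r$ for some sign $s_i$, and $j \in \Phi(S)$ whenever $i \in S \in \cS$.

\textbf{Proof of claim.} For each $S \in \cS$ containing $i$, \eqref{eqn:match} gives $\mathbf{y}^S \in \R^{\Phi(S)}$ with $\norm{\mathbf{d}_i - D'\mathbf{y}^S} \leq \gamma$. By (A1) for $D'$, any two of the vectors $\mathbf{y}^S$ are within $2r$ of each other. Let $\mathbf{y} = (\mathbf{y}^{S_1} + \mathbf{y}^{S_2})/2$, and let $c$ be its $j$th coordinate. At every other coordinate, one of $\mathbf{y}^{S_1}$ and $\mathbf{y}^{S_2}$ vanishes, so
\[
\norm{\mathbf{y} - c\,\mathbf{e}_j} \leq \tfrac12\norm{\mathbf{y}^{S_1} - \mathbf{y}^{S_2}} \leq r.
\]
Using (A1) on $T_1 \cup T_2$, we get
\[
\norm{\mathbf{d}_i - c\,\mathbf{d}'_j}
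\leq \norm{\mathbf{d}_i - D'\mathbf{y}} + \norm{D'(\mathbf{y} - c\,\mathbf{e}_j)}
\leq \big(\sqrt{1-\delta} + \sqrt{1+\delta}\big)\,r \leq 2r.
\]
Both atoms have unit norm, so $\big||c| - 1\big| \leq 2r$, and $s_i = \operatorname{sign}(c)$ gives the first assertion. Each $\mathbf{y}^S$ is within $2r$ of the average $\mathbf{y}$, so its $j$th coordinate has magnitude at least $|c| - 2r \geq 1 - 4r > 0$. This gives the second.

Set $\pi(i) = j$, and do this for every $i$. It remains to check that $\pi$ is injective. Any two indices $i \neq i'$ lie in a union of two members of $\cS$. If $\pi(i) = \pi(i')$, then (A1) gives $\sqrt{2}\,a \leq \norm{s_i\mathbf{d}_i - s_{i'}\mathbf{d}_{i'}} \leq 8r \leq 4a/3$, which is false.
\end{proof}

The code bound now takes one more application of (A1).

\begin{reptheorem}[\ref{thm:main}, formal]
Assume (A1)--(A5). Let $\tau$ be admissible, let $\epsilon \leq a^2\tau/12$, and put $\beta = 8\epsilon/(a\tau)$. Then there are a permutation $\pi$ and signs $s_i$ such that, with $(\Pi\mathbf{z}')_i = s_i z'_{\pi(i)}$, the following hold.
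\begin{enumerate}
    \item \textbf{Dictionaries.} $\norm{\mathbf{d}_i - s_i\mathbf{d}'_{\pi(i)}} \leq \beta$ for all $i$.
    \item \textbf{Codes.} $\norm{\mathbf{Z} - \Pi\mathbf{Z}'} \leq 2\epsilon/a + \sqrt{k}\,\beta(B+\epsilon)/a^2$ almost surely.
\end{enumerate}
\end{reptheorem}

\begin{proof}
The two lemmas apply with $\gamma = 2\epsilon/\tau \leq a^2/6$ and give the first bound. Let $S \in \cS$ and $T \in \cT$ be the supports of $\mathbf{Z}$ and $\mathbf{Z}'$. Since $\Pi^\intercal\mathbf{e}_i = s_i\mathbf{e}_{\pi(i)}$ and $\pi(S) \subseteq \Phi(S)$, the vector $\Pi^\intercal\mathbf{Z} - \mathbf{Z}'$ lies in $\R^{\Phi(S) \cup T}$. By (A1) and \eqref{eqn:basic},
\begin{equation}
\label{eqn:codes}
a\norm{\mathbf{Z} - \Pi\mathbf{Z}'}
\leq \norm{D'\Pi^\intercal\mathbf{Z} - D'\mathbf{Z}'}
\leq 2\epsilon + \norm{(D'\Pi^\intercal - D)\mathbf{Z}}
\leq 2\epsilon + \beta\sum_{i \in S}|Z_i|
\leq 2\epsilon + \beta\sqrt{k}\,\frac{B+\epsilon}{a}.
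\end{equation}
Dividing by $a$ gives the second bound.
\end{proof}

\subsection{The original constants}

\citet{nelson} define their diversity constant as follows. For each $S \in \cS$, take any $t_S > 0$ such that, for every proper subspace $H \subset \R^k$, the points of norm at most $R$ within distance $t_S$ of $H$ have volume less than $\vol(G_S)/\binom{K}{k}$. Then set
\[
\zeta = \min_{S \in \cS} \frac{t_S^k}{2(\sqrt{k}R)^{k-1}},
\qquad
\eta = \frac{2\sqrt{k}\,\epsilon}{a\zeta},
\qquad
\alpha = \sqrt{1 - \Big(\frac{2\delta}{1+\delta}\Big)^2},
\qquad
C_1 = 1 + \frac{2}{\alpha}.
\]

\begin{corollary}[Theorem 3.6 of \citealp{nelson}, formal version]
\label{cor:nelson}
Assume (A1)--(A5) and
\[
\epsilon \leq \frac{\zeta(1-\delta)\alpha}{8\sqrt{k}\,(\alpha+2)} .
\]
Then both conclusions of the theorem hold with $2C_1\eta$ in place of $\beta$.
\end{corollary}

\begin{proof}
Taking $H$ to be a hyperplane shows that $\tau = \min_S t_S$ is admissible. By \eqref{eqn:basic} and \eqref{eqn:volume}, the ball of radius $R$ has volume at least $\vol(G_S)$, so it is not a $\tau$-slab. Hence $\tau < R$, and so $\zeta \leq \tau$. Since $\alpha \leq 1$, the hypothesis gives $\epsilon \leq a^2\tau/24$, and the theorem applies. Since $C_1 \geq 3$, we have $2C_1\eta \geq 12\epsilon/(a\tau) \geq \beta$.
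\end{proof}

\section{The Lean variant}
\label{app:lean}

The proof of the theorem is now complete. \citet[Appendix C]{nelson} also verify in Lean a variant with no probability measure, in which $\cS$ and $\cT$ are given families of $k$-element sets and $\zeta > 0$ is a parameter. We check that the same argument covers it.

That variant assumes (A1), (A2) and $C_1\eta \leq a/4$. Its remaining hypothesis provides, for each $S \in \cS$, a ball $B_S \subset \R^S$ of positive radius and a family $\cT_S \subseteq \cT$ with two properties.
\begin{enumerate}[label=(\roman*)]
    \item Every $\mathbf{z} \in B_S$ satisfies $\dist(D\mathbf{z}, \cV_T) \leq 2\epsilon$ for some $T \in \cT_S$.
    \item Every measurable subset of $B_S$ of volume at least $\vol(B_S)/|\cT_S|$ contains the columns of a $k \times k$ matrix $M$ with $\sigma_{\min}(M) \geq \zeta$.
\end{enumerate}
Its conclusions are the two bounds of Corollary \ref{cor:nelson}. The code bound is asserted for every observation of norm at most $B$ and every pair of codes, supported in members of $\cS$ and $\cT$, that reconstruct it to within $\epsilon$.

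Put $\gamma = 2\sqrt{k}\,\epsilon/\zeta = a\eta$, fix $S$, and suppose that $\norm{L_T} > \gamma$ for all $T \in \cT_S$. By (i) and \eqref{eqn:slab}, the sets $\{\mathbf{z} \in B_S : |\langle \mathbf{v}_T, \mathbf{z}\rangle| < \zeta/\sqrt{k}\}$ with $T \in \cT_S$ cover $B_S$. One of them is large enough for (ii) to apply. The resulting matrix has $\norm{M^\intercal\mathbf{v}_T} < \zeta \leq \sigma_{\min}(M)$, which is impossible. Thus \eqref{eqn:match} holds for some $\Phi$.

Since $C_1 \geq 3$, we have $\gamma \leq a^2/12$. Lemma \ref{lemma:atoms} gives dictionary error at most $4\eta \leq 2C_1\eta$, and the computation \eqref{eqn:codes}, applied to the given observation with $\beta = 2C_1\eta$, gives the code bound.

\end{document}
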